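# Stability of Sequential Monte Carlo With Posterior Control Variates in the Resampling Step

Claude

*Autonomous unpublished manuscript*

Li, Chen, and Tan (2016) put control variates into the resampling weights of a particle filter, provided that they have mean zero given each particle's ancestor. We ask what happens when only their posterior mean is known to be zero, as with symmetries and Stein identities. The direct extension of those weights can fail. In a correctly specified finite model, which may mix arbitrarily fast, one control variate causes an error of constant size after order $\log N$ steps, where $N$ is the number of particles. A weighted form of the likelihood criterion repairs this. Under strong mixing, with bounded nondegenerate control variates of fixed lag and a root-$N$ accurate sampling step, the repaired filter has time-uniform mean square error $O(1/N)$, averaged over data from the model. Root-$N$ accuracy in probability persists for data from a second stationary, strongly mixing model, up to a positive Kullback–Leibler rate. For control variates of the current state, every rate below $\log(1/\delta)$ is tolerated, where $\delta$ is the Dobrushin coefficient of the state transition. This threshold is sharp over the class of models. Above it, even post-stratification on one event of known probability can destroy time-uniform consistency.

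KEY WORDS: Calibration; Empirical likelihood; Filter stability; Misspecification; Particle filter; Post-stratification.

## 1. INTRODUCTION

Particle filters have been a standard tool for online inference since Gordon, Salmond, and Smith (1993). In a state-space model

$$x_n\sim p(\cdot\mid x_{n-1}),\qquad y_n\sim p(\cdot\mid x_n),\tag{1}$$

they approximate the posterior distribution $\pi_n$ of the recent states, given $y_{1:n}$, by $N$ weighted particles. Much of their value comes from the fact that, for well-mixing models, the Monte Carlo error does not accumulate with $n$.

Control variates have entered sequential Monte Carlo (SMC) in two ways. The first uses a function $S_n$ with $\pi_n(S_n)=0$, which we call a *posterior control variate*, to adjust the final estimate while leaving the particles alone (Singh et al. 2004; South et al. 2023). The second is the likelihood-based mixture SMC (LM-SMC) of Li, Chen, and Tan (2016). It converts control variates into positive weights by the method of Tan (2004) and resamples with those weights, so that each correction benefits all later estimates. Its control variates must have mean zero given the ancestor of each particle. They therefore cannot detect resampling noise or error inherited from earlier times. Posterior control variates can detect both.

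It is natural to combine the two ideas and resample with weights corrected by posterior control variates. Is the resulting filter still accurate over long horizons? We have not found this question treated.

The standard theory does not answer it. Time-uniform results under strong mixing (Del Moral and Guionnet 2001; Del Moral 2004) and under weaker conditions (van Handel 2009; Whiteley 2013; Douc, Moulines, and Olsson 2014) concern algorithms whose one-step map tends to the Bayes update as $N\to\infty$, whatever the input distribution. See also Del Moral and Gerber (2026) on perturbed Feynman–Kac models. A posterior control variate reacts to an incorrect input, so the limit is a different recursion, whose stability has to be decided anew.

We prove three results.

1. The direct extension of LM-SMC can fail, even for a correctly specified finite model (Theorem 1).
2. A weighted version of its criterion is time-uniformly root-$N$ accurate for correct and slightly misspecified models. This requires strong mixing, an accurate sampling step, and bounded nondegenerate control variates of fixed lag (Theorem 2).
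3. For control variates of the current state, the tolerated misspecification is exactly $\log(1/\delta)$ per observation, in the worst case over models. Regression weights and exponential tilting cannot improve on it (Theorem 3).

The closest earlier argument is that of Boyen and Koller (1998). They bounded the error of approximate filters for finite chains, with data from the model, by contraction of relative entropy, assuming that each approximation adds a bounded amount of entropy. We use their idea for the limiting recursion. Further arguments are needed because particle approximations generally have infinite relative entropy, lagged control variates need not allow a one-step contraction, and the data may follow another law.

Section 2 recalls the methods involved. Section 3 gives the algorithm and the theorems, and Section 4 constructs the two unstable examples. All proofs are in the Appendix.

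## 2. BACKGROUND

### 2.1 The Basic SMC Step

The states lie in a standard Borel space, and $p(x'\mid x)$ is a density with respect to a probability measure $\lambda$. Denote the transition kernel by $M$. The observation density $p(y\mid x)$ is positive and $\lambda$-integrable in $x$. Fix a lag $L\ge0$ and put $z_n=x_{n-L:n}$, with $x_k=x_0$ for $k<0$. Let $\pi_n$ be the law of $z_n$ given $y_{1:n}$, and write $\nu(f)=\int f\,d\nu$. Then $\pi_n=F_n\pi_{n-1}$, where

$$(F_n\nu)(f)=\frac{\nu(Q_nf)}{\nu(Q_n1)},\qquad Q_nf(z_{n-1})=\frac{\int f(z_n)p(x_n\mid x_{n-1})p(y_n\mid x_n)\lambda(dx_n)}{\int p(y_n\mid x)\lambda(dx)}.\tag{2}$$

Start from $\hat\pi_0=\pi_0$. At time $n$, the basic step draws $N$ ancestors independently from $\hat\pi_{n-1}$, extends each with a proposal $q$, and assigns the weight

$$w_n=p(x_n\mid x_{n-1})p(y_n\mid x_n)/q(x_n\mid z_{n-1}).$$

Let $\tilde\pi_n$ be the normalized weighted sample. *Bootstrap sampling* means that $q$ is the transition density. Without control variates, $\hat\pi_n=\tilde\pi_n$. In every method below, $\mu_n=\pi_n(h)$ is estimated by $\hat\mu_n=\hat\pi_n(h)$.

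### 2.2 Likelihood Weights With Conditional Control Variates

With resampling at every step and no auxiliary function, LM-SMC forms $\hat\pi_n$ from the weights

$$v_n^{(j)}=\frac{w_n^{(j)}}{1+\hat\zeta_n^Tg_n^{(j)}},\qquad \hat\zeta_n=\operatorname*{argmax}_\zeta\sum_{j=1}^N\log\{1+\zeta^Tg_n^{(j)}\}.\tag{3}$$

The maximum is over those $\zeta$ for which all the logarithms are defined. The coordinates of $g_n$ are differences of proposal densities divided by the mixture density $q$, as in Owen and Zhou (2000). They satisfy $E_q(g_n\mid z_{n-1})=0$, which is condition (C6) of Li, Chen, and Tan (2016). The population version of $\hat\zeta_n$ is therefore zero, whatever the error in $\hat\pi_{n-1}$.

### 2.3 Posterior Control Variates and the Direct Extension

A posterior control variate is available whenever the model has a symmetry, or a component whose marginal filter is known. Stein identities (Assaraf and Caffarel 1999) give a general source. With $L=2$, smooth densities and no boundary terms, integration by parts shows that

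$$S_n=\frac{\partial\psi(z_n)}{\partial x_{n-1}}+\psi(z_n)\frac{\partial}{\partial x_{n-1}}\log\{p(x_{n-1}\mid x_{n-2})p(y_{n-1}\mid x_{n-1})p(x_n\mid x_{n-1})\}$$

has posterior mean zero. No integral has to be evaluated.

If $\pi_n(S_n)=0$, then $w_nS_n$ has mean zero when the ancestor is drawn from $\pi_{n-1}$. The *direct extension* of LM-SMC uses (3) with $g_n=w_nS_n$, and sets $\hat\zeta_n=0$ if there is no unique maximizer. For a single importance sampling step, this choice attains the asymptotic variance of the best regression coefficient (Tan 2004).

## 3. WEIGHTED-LIKELIHOOD SMC

### 3.1 The Algorithm

Scale the coordinates of $S_n$ to lie in $[-1,1]$, and let $\mathcal Z=\{\zeta:|\zeta|_1\le1/2\}$.

*Weighted-Likelihood SMC (WL-SMC).* At time $n$:

1. Resampling and propagation: Generate $z_n^{(1)},\ldots,z_n^{(N)}$ from $\hat\pi_{n-1}$ and the proposal.
2. Weighting: Compute the importance weights $w_n^{(j)}$, which define $\tilde\pi_n$.
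3. Calibration: Form $\hat\pi_n$ by normalizing

$$v_n^{(j)}=\frac{w_n^{(j)}}{1+\hat\zeta_n^TS_n(z_n^{(j)})},\qquad \hat\zeta_n=\operatorname*{argmax}_{\zeta\in\mathcal Z}\sum_{j=1}^Nw_n^{(j)}\log\{1+\zeta^TS_n(z_n^{(j)})\}.\tag{4}$$

Ties are resolved by least Euclidean norm.

*Remark 1.* At an interior maximizer, the direct extension and WL-SMC enforce the same equation, $\hat\pi_n(S_n)=0$. The essential difference is that the importance weight stands inside the logarithm in (3) and outside it in (4).

*Remark 2.* The criterion in (4) is the pseudo empirical likelihood of survey sampling (Chen and Sitter 1999), and belongs to the calibration family of Deville and Särndal (1992). Our subject is its behavior when its output is fed back at every step.

### 3.2 Theoretical Results

Let $\delta=\sup_{x,x',B}|M(x,B)-M(x',B)|$ be the Dobrushin coefficient. The following conditions are understood to hold for all $n\ge1$ and all $y_{1:n}$.

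(H1) For some $\epsilon>0$, $\epsilon\le p(x'\mid x)\le1/\epsilon$ for all $x,x'$.

(H2) The function $S_n$, which may depend on $y_{1:n}$, has at most $m$ coordinates, each in $[-1,1]$. It satisfies $\pi_n(S_n)=0$ and $\pi_n(S_nS_n^T)\succeq cI$ for a constant $c>0$.

(H3) For $|f|\le1$, the sampling step satisfies $E\{\tilde\pi_n(f)-(F_n\hat\pi_{n-1})(f)\}^2\le\kappa/N$, where the expectation is over the simulation.

Condition (H1) is the classical strong mixing condition. Condition (H3) holds with $\kappa=1$ for the fully adapted filter, which samples independently from $F_n\hat\pi_{n-1}$. It also holds for the basic step with a defensive mixture $q\ge\alpha\,p(\cdot\mid x_{n-1})$, if $p(y\mid x)\le\kappa_0\int p(y\mid x')\lambda(dx')$. The weights are then at most $\kappa_0/(\alpha\epsilon)$ times their mean, and self-normalized importance sampling has mean square error at most $4E(w^2)/\{N(Ew)^2\}$ for $|f|\le1$ (Agapiou et al. 2017).

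Under (H1) and (H3), the filter without control variates has time-uniform mean square error $O(1/N)$ for every observation sequence (Del Moral 2004). The direct extension loses this property.

**Theorem 1.** For every $\delta\in(0,1)$ there is a model with finitely many states and observation values and with Dobrushin coefficient $\delta$, together with one control variate and a target $h$, both functions of the current state, such that (H1) and (H2) hold and the following is true. For some $a,C>0$ and every observation sequence, the direct extension with bootstrap sampling satisfies

$$\lim_{N\to\infty}\ \inf_{n\ge C\log N}P(|\hat\mu_n-\mu_n|\ge a)=1.$$

We now turn to WL-SMC. Let the data follow any law $P^\circ$ with predictive densities $p^\circ(y_k\mid y_{1:k-1})$, relative to the same dominating measure as the model. For $D\ge0$, define

$$\ell_k=\log\frac{p^\circ(y_k\mid y_{1:k-1})}{p(y_k\mid y_{1:k-1})},\qquad \Lambda_n=\max_{0\le t\le n}\exp\sum_{k=t+1}^n(\ell_k-D).$$

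Thus $\log\Lambda_n$ is the cumulative sum statistic for detecting that the model loses more than $D$ units of log-likelihood per observation. Put $A=3^{L+1}\epsilon^{-4}$ and

$$\rho=\delta\quad\text{if }L=0,\qquad \rho=\Big\{1-\frac{\epsilon^2}{(L+1)A^8}\Big\}^{1/(L+1)}\quad\text{if }L\ge1.\tag{5}$$

In both cases $\rho<1$.

**Theorem 2.** Assume (H1)–(H3), and let $D\ge0$ satisfy $\rho e^D<1$. There is a constant $C$, depending only on $(\epsilon,\delta,L,m,c,\kappa,D)$, such that for every $P^\circ$, every $N$ and every $|h|\le1$, WL-SMC satisfies

$$\sup_{n\ge1}E^\circ\left[\frac{(\hat\mu_n-\mu_n)^2}{\Lambda_n}\right]\le\frac CN.\tag{6}$$

The expectation is over the data and the simulation.

Here $\mu_n$ is always the posterior mean under the working model (1). The control variates are exactly centered under that posterior, whatever the data, so (6) concerns Monte Carlo error alone.

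**Corollary 1.** Assume (H1)–(H3), and let $|h|\le1$.

(a) Suppose that $\ell_k\le D$ almost surely for all $k$, with $\rho e^D<1$. This holds in particular when the model is correct. Then $\sup_nE^\circ(\hat\mu_n-\mu_n)^2\le C/N$.

(b) Suppose that the data come from a second, stationary state-space model satisfying (H1), whose observation density may vanish. If its Kullback–Leibler rate $D^\circ=\lim_nn^{-1}E^\circ\sum_{k\le n}\ell_k$ is less than $\log(1/\rho)$, then the family $\{\sqrt N(\hat\mu_n-\mu_n):n,N\ge1\}$ is tight.

The tolerance $\log(1/\rho)$ does not depend on the number or form of the control variates, apart from their lag. We do not claim that it is sharp for $L\ge1$. For $L=0$ it is sharp, and the obstruction is not specific to likelihood weights.

To see this, let $S$ take the values $\pm1$. There is only one way to multiply a distribution $\nu$ by a function of $S$ and obtain a distribution under which $S$ has mean zero. It is *post-stratification*,

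$$\nu(dx)\longmapsto\frac{\nu(dx)}{1+\nu(S)S(x)},\tag{7}$$

which gives each stratum mass $1/2$. When $|\nu(S)|\le1/2$, the weights (4), weighted regression weights and exponential tilting all reduce to (7).

**Theorem 3.** Let $\delta\in(0,1)$ and $D>\log(1/\delta)$. There are a finite model with Dobrushin coefficient $\delta$ and a control variate $S(x_n)\in\{-1,1\}$, satisfying (H1) and (H2), and a constant observation sequence with $\ell_k\le D$ for all $k$, with the following property. Use bootstrap sampling, and obtain $\hat\pi_n$ from $\tilde\pi_n$ by any fixed map of probability vectors that agrees with (7) when $|\tilde\pi_n(S)|\le1/2$. Then, for some $C$,

$$\liminf_{N\to\infty}\ \max_{n\le C\log N}E\sum_x|\hat\pi_n(x)-\pi_n(x)|>0.$$

Hence $\log(1/\delta)$ cannot be increased in Theorem 2 or in either part of Corollary 1. Taking $\delta$ near one also shows that any positive amount of misspecification can destabilize some model.

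### 3.3 Guideline on Using Control Variates

The choice between (3) and (4) should follow the way the control variates are centered. Conditional centering justifies (3). With posterior centering alone, the coefficient that is best for one step can be unstable over many, and (4) is the choice with a guarantee. If the filter is run at poorly fitting parameter values, that guarantee may lapse. The feedback is then avoided by using posterior control variates only in the final estimate.

Exact centering can be relaxed, for instance when moments are supplied by a cheaper approximate filter. Suppose that (4) uses a function $S_n'$, with coordinates in $[-1,1]$, that lies within $b$ in supremum norm of some $S_n$ satisfying (H2). Then (6) holds with right side $C(N^{-1}+b^2)$. This is shown at the end of the proof of Theorem 2.

## 4. EXAMPLES

Both examples are solved analytically. This section finds the instability of the infinite-particle recursion, and the Appendix transfers it to finite $N$.

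### 4.1 An Unobserved Sign

The state is $(s,i)$. The sign $s=\pm1$ starts uniform. At each step it is kept with probability $\delta$ and otherwise redrawn uniformly. The label $i$ is drawn afresh at each step, independently of the sign. It equals $0$ with probability $1/2$, and each of $1,\ldots,J$ with probability $1/(2J)$. The observation lies in $\{1,\ldots,J\}$, with rescaled likelihood

$$w=Jp(y\mid s,i)=\begin{cases}1,&i=0,\\ (1+J\,\mathbf 1\{i=y\})/2,&i\ge1.\end{cases}$$

For every $y$, we have $E(w\mid i\ge1)=1$ and $E(w^2\mid i\ge1)=v^2$, where $v=\sqrt{J+3}/2$. Take $J\ge2$ and

$$h=s,\qquad S=s\sigma_i,\qquad \sigma_0=1,\qquad \sigma_i=-1/v\quad(i\ge1).$$

The sign is independent of the labels and the data, so $\mu_n=\pi_n(S)=0$. The Dobrushin coefficient is $\delta$, and (H1) and (H2) hold.

Given $\hat\mu_{n-1}=u$, the new particles are independent, and their signs have mean $\delta u$. Write $\gamma_i=w\sigma_i$, so that $g_n=s\gamma_i$, and put

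$$B_i=E\Big(\frac s{1+\zeta s\gamma_i}\,\Big|\,i\Big)=\frac{\delta u-\zeta\gamma_i}{1-\zeta^2\gamma_i^2}.$$

With infinitely many particles, the direct extension finds $\zeta$ and returns $T(u)$ according to

$$E(\gamma_iB_i)=0,\qquad T(u)=\frac{E(wB_i)}{E\{w/(1+\zeta s\gamma_i)\}}.\tag{8}$$

The function $T$ is smooth and odd, and does not depend on $y$. We have $E\gamma_i=(1-1/v)/2$, $E\gamma_i^2=1$ and $E(w\gamma_i)=(1-v)/2$. Differentiating (8) gives

$$T'(0)=\delta\Big\{1-\frac{E(\gamma_i)E(w\gamma_i)}{E\gamma_i^2}\Big\}=\delta\,\frac{(v+1)^2}{4v}.\tag{9}$$

Choose $J$ so that $T'(0)>1$. For $\delta=0.9$, $J=13$ suffices. For comparison, the slope is $\delta$ without control variates, and WL-SMC lowers it to $\delta[1-\{E(w\sigma_i)\}^2/E(w\sigma_i^2)]$.

Finally, $T(u)>0$ for all $u\in(0,1]$. The criterion has derivative $\delta uE\gamma_i>0$ at zero, so $\zeta>0$. For $i\ge1$ we have $\gamma_i<0$, and hence $B_i>0$. The first equation in (8) then forces $B_0>0$.

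### 4.2 Post-Stratification on a Ladder

Let $\delta e^D>1$. Fix $G\in(1/\delta,e^D)$, and then $u\in(0,1-\delta)$ so small that

$$r=\delta\{G(1-u)+u\}>1.$$

The state is $(s,i)$, with sign $s=\pm1$ and level $i\in\{0,\ldots,k\}$. The transition has two branches.

* With probability $\delta$, a state at level $1\le i<k$ climbs one level and keeps its sign, while a state at level $0$ or $k$ goes to level $0$ with a fresh uniform sign.
* With probability $1-\delta$, the state restarts at level $i$ with probability $\lambda_i$, again with a fresh uniform sign.

Observations are binary. The probability of $y=1$ is $e^{-D}$ at level $0$ and $Ge^{-D}$ elsewhere. The data are $y_n\equiv1$, so $\ell_n\le D$.

For some $r'>r$, let $u_1,\ldots,u_k$ be proportional to $(r')^i$ and sum to $u$. Put $u_0=1-u$ and

$$\lambda_1=\frac{\delta u_1}{r(1-\delta)},\qquad \lambda_i=\frac{\delta(u_i/r-u_{i-1})}{1-\delta}\quad(2\le i\le k),\qquad \lambda_0=1-\sum_{i\ge1}\lambda_i.$$

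All $\lambda_i$ are positive, so (H1) holds. The Dobrushin coefficient is $\delta$.

Let $\pi$ have level masses $u_i$ and uniform signs. Its predictive level masses are $\delta u_i/r$ for $i\ge1$ and $\delta Gu_0/r$ for $i=0$. Thus $\pi$ is a fixed point of the Bayes update, and we take $\pi_0=\pi$. At this fixed point, mass that climbs one level is multiplied by $r$.

Choose $k_0$ with $r^{-k_0}\le1/4$, and $k>2k_0$. Define $S(s,i)=s\tau_i$, where $\tau_i=1$ on the top $k_0$ levels and $\tau_i=-1$ on the others. By symmetry, (H2) holds for all data.

Consider post-stratification followed by the Bayes update. This map fixes $\pi$ and commutes with sign reversal, so its derivative at $\pi$ preserves the perturbations that are odd in $s$. In the coordinates $\Delta_i=\nu(1,i)-\nu(-1,i)$, the derivative is

$$\Delta_0'=\Delta_1'=0,\qquad \Delta_{i+1}'=r\Big(\Delta_i-\tau_iu_i\sum_j\tau_j\Delta_j\Big)\quad(1\le i<k).$$

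The vector $\Delta_i=-\sum_{1\le j<i}(r/\theta)^{i-j}\tau_ju_j$ is an eigenvector with eigenvalue $\theta$ whenever $\sum_i\tau_i\Delta_i=1$, that is, whenever

$$\Gamma(\theta):=1+\sum_{1\le j<i\le k}\tau_i\tau_ju_j(r/\theta)^{i-j}=0.\tag{10}$$

In the limit $r'=r$, we have $u_jr^{i-j}=u_i$, and the top $k_0$ levels carry mass at least $3u/4$. In that limit,

$$\Gamma(1)=1+\sum_{i\ge1}\tau_iu_i\sum_{1\le j<i}\tau_j\le1+\frac{ku}4-\frac{3u}4(k-2k_0).$$

Choose $k$ to make the right side negative. Then choose $r'>r$ close enough to $r$ that $\Gamma(1)<0$ still holds. Since $\Gamma(\theta)\to1$ as $\theta\to\infty$, the derivative has an eigenvalue greater than one.

The mechanism is delayed positive feedback. A surplus of positive signs at the top makes the calibration favor positive signs on all the lower levels. Those particles gain weight as they climb, and they arrive as a larger surplus.

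## 5. SUMMARY

Conditional centering cannot simply be replaced by posterior centering in LM-SMC. Under (H1)–(H3), weighting the likelihood criterion restores time-uniform root-$N$ accuracy for correct and slightly misspecified models. Unlike the ordinary filter, the calibrated filter depends on the fit of the model for its numerical stability. For control variates of the current state, the exact worst-case tolerance is $\log(1/\delta)$ per observation.

These results concern stability. They do not say that calibration lowers the variance of every estimate. The sharp tolerance for positive lags remains open, as does the extension beyond (H1), which excludes linear Gaussian autoregressions.

## APPENDIX A: PROOFS

Constants $C$ may change from line to line. They never depend on $n$, $N$ or the data.

### A.1 Failure of the Direct Extension

*Proof of Theorem 1.* Use the model of Section 4.1. After relabeling $i$ so that $y_n=1$, the sequence $\hat\mu_n$ is a homogeneous Markov chain whose law does not depend on the data. The function $T$ is odd, continuous and positive on $(0,1]$, and $T'(0)>1$. Hence there are $\theta>1$ and $a\in(0,1)$ with

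$$|T(u)|\ge\theta^2\min(|u|,a),\qquad|u|\le1.\tag{A.1}$$

Each state is sampled with probability at least $(1-\delta)/(4J)$. The estimate is a bounded function of the sample frequencies. This function is smooth wherever all frequencies are positive, by strict concavity and the implicit function theorem. Therefore, uniformly in $u$,

$$E[\{\hat\mu_{t+1}-T(u)\}^2\mid\hat\mu_t=u]\le C/N.\tag{A.2}$$

Along any sequence $u=u_N\to0$, the multinomial central limit theorem and the delta method show that $\sqrt N\{\hat\mu_{t+1}-T(u_N)\}$ has a centered normal limit. Its variance is $\min_\beta E(w-\beta\gamma_i)^2$, which is positive because $\sigma_i$ is not constant. So for each $b\ge1$ there is $p_b>0$ such that, for large $N$,

$$P(|\hat\mu_{t+1}|\ge b/\sqrt N\mid\hat\mu_t=u)\ge p_b\quad\text{whenever }|u|\le b/\sqrt N.$$

From any starting value, the chain therefore reaches $\{|u|\ge b/\sqrt N\}$ within $\lceil\log N\rceil$ steps, with probability $1-o(1)$.

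Call a step *good* if $|\hat\mu_{t+1}|\ge\theta\min(|\hat\mu_t|,a)$. By (A.1), (A.2) and Chebyshev's inequality, a step fails to be good with conditional probability at most $C/\{N\min(|\hat\mu_t|,a)^2\}$. After the hitting time and $j$ further good steps, $|\hat\mu_t|\ge\min(\theta^jb/\sqrt N,a)$.

Put $C_1=2+1/\log\theta$. The probability of a failure within $C_1\log N$ steps of the hitting time is at most

$$\frac C{b^2}\sum_{j\ge0}\theta^{-2j}+\frac{C\log N}{Na^2}.$$

For any $n\ge C_1\log N$, start this argument at time $n-\lfloor C_1\log N\rfloor$. It gives $P(|\hat\mu_n|<a)\le C/b^2+o(1)$, uniformly in such $n$. Let $N\to\infty$ and then $b\to\infty$, and recall that $\mu_n=0$. □

### A.2 Stability of WL-SMC

The algorithm is driven by random numbers $\omega$, independent of the states and observations. For fixed data, let $E_\omega$ and $\|\cdot\|_\omega$ denote expectation and $L^2$ norm in $\omega$. For random probability measures, use the customary distance

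$$d(\nu,\nu')=\sup_{|f|\le1}\|\nu(f)-\nu'(f)\|_\omega.$$

The supremum can be taken over a countable family, so $d$ is measurable in the data.

Suppressing the time index, put $a_\zeta=(1+\zeta^TS)^{-1}$, which lies in $[2/3,2]$ for $\zeta\in\mathcal Z$. Put $(W_\zeta\nu)(f)=\nu(a_\zeta f)/\nu(a_\zeta)$. Let $\zeta(\nu)$ be the least-norm maximizer of $\nu\{\log(1+\zeta^TS)\}$ on $\mathcal Z$. By (H2), $\zeta(\pi_n)=0$.

The gradient of the criterion is $\nu(a_\zeta S)$. Comparing the maximizer with zero gives $\zeta^T\nu(a_\zeta S)\ge0$, and so

$$\nu(a_\zeta)=1-\zeta^T\nu(a_\zeta S)\le1\qquad\text{at }\zeta=\zeta(\nu).\tag{A.3}$$

**Lemma A.1.** Under (H1) and (H2), the following hold for random probability measures $\nu,\nu'$.

(a) $d(F_n\nu,F_n\nu')\le2\epsilon^{-2}d(\nu,\nu')$.

(b) For any random $\zeta,\zeta'\in\mathcal Z$, $d(W_\zeta\nu,W_{\zeta'}\nu')\le C\{d(\nu,\nu')+\|\zeta-\zeta'\|_\omega\}$.

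(c) If $\nu'(SS^T)\succeq c'I$ almost surely, then $\|\zeta(\nu)-\zeta(\nu')\|_\omega\le Cd(\nu,\nu')/c'$.

*Proof.* If $|f_1|\le f_2$ and $f_2>0$, then

$$\Big|\frac{\nu(f_1)}{\nu(f_2)}-\frac{\nu'(f_1)}{\nu'(f_2)}\Big|\le\frac{|(\nu-\nu')(f_1)|+|(\nu-\nu')(f_2)|}{\nu(f_2)}.\tag{A.4}$$

Since $\epsilon\le Q_n1\le1/\epsilon$, this proves (a).

Expand $a_\zeta=\sum_k(-\zeta^TS)^k$. The $k$th term combines at most $(k+1)^m$ monomials in $S$, each bounded by one, with coefficients of total absolute value at most $2^{-k}$. Hence, for $|f|\le1$,

$$\Big\|\sup_{\zeta\in\mathcal Z}|(\nu-\nu')(a_\zeta f)|\Big\|_\omega\le\sum_{k\ge0}2^{-k}(k+1)^{m/2}d(\nu,\nu')\le Cd(\nu,\nu').\tag{A.5}$$

Part (b) follows from (A.4), (A.5) and $|a_\zeta-a_{\zeta'}|\le4|\zeta-\zeta'|_1$.

For (c), write $\zeta=\zeta(\nu)$, $\zeta'=\zeta(\nu')$ and $u=\zeta-\zeta'$. Optimality gives $u^T\nu(a_\zeta S)\ge0\ge u^T\nu'(a_{\zeta'}S)$. Since $a_{\zeta'}-a_\zeta=a_\zeta a_{\zeta'}u^TS$,

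$$\tfrac49c'|u|^2\le u^T\nu'\{(a_{\zeta'}-a_\zeta)S\}\le u^T(\nu-\nu')(a_\zeta S).$$

Apply (A.5) to each coordinate. □

The next lemma shows that the infinite-particle recursion contracts toward the true filter, on average under the model.

**Lemma A.2.** Assume (H1) and (H2). Fix $s$, put $s'=s+L+1$, and fix $y_{1:s'}$, a probability measure $\nu_s$, and any $\zeta_{s+1},\ldots,\zeta_{s'}\in\mathcal Z$. For $t>s$ define

$$\nu_t=W_{\zeta_t}F_t\nu_{t-1},\qquad\text{with }\zeta_t=\zeta(F_t\nu_{t-1})\text{ for }t>s'.$$

For $t\ge s'$, the density $r_t=d\nu_t/d\pi_t$ exists and lies in $[1/A,A]$. Moreover, let $K_t=E\{\mathrm{KL}(\pi_t\|\nu_t)\mid y_{1:s'}\}$, where the later observations follow the model. Then $K_{t+L+1}\le\rho^{L+1}K_t$ for $t\ge s'$.

*Proof.* Let $j=t-L-1\ge s$. Iterating the definitions from time $j$ gives $r_t=\tilde r_t/\pi_t(\tilde r_t)$, where

$$\tilde r_t(x_{j+1:t})=\frac{\int\nu_j(dz_j)\,p(x_{j+1}\mid x_j)\prod_{k=j+1}^t\{1+\zeta_k^TS_k(z_k)\}^{-1}}{\int\pi_j(dz_j)\,p(x_{j+1}\mid x_j)}.\tag{A.6}$$

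This function lies between $\epsilon^2(2/3)^{L+1}$ and $\epsilon^{-2}2^{L+1}$, which proves the first assertion.

Now work under the joint law of states and observations in the model, given $y_{1:s'}$. Evaluate the density at the true hidden states, setting $R_t=r_t(z_t)$. Then $E(R_t\mid y_{1:t})=1$ and $K_t=-E\log R_t$. Put

$$U=E(R_t\mid z_{t+1},y_{1:t+1}),\qquad \bar U=E(R_t\mid y_{1:t+1}).$$

By (2), the density of $F_{t+1}\nu_t$ with respect to $\pi_{t+1}$, evaluated at $z_{t+1}$, is $U/\bar U$. Therefore

$$U/R_{t+1}=\bar U\,\beta\,\{1+\zeta_{t+1}^TS_{t+1}(z_{t+1})\},$$

where the normalizing constant $\beta=(F_{t+1}\nu_t)(a_{\zeta_{t+1}})$ is at most one by (A.3). The quantities $\bar U$, $\beta$ and $\zeta_{t+1}$ are functions of $y_{1:t+1}$, and $S_{t+1}$ has conditional mean zero given these data. We obtain the key inequality

$$E(R_t/R_{t+1})=E(U/R_{t+1})=E(\bar U\beta)\le1.\tag{A.7}$$

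*The case $L=0$.* By (A.7) and Jensen's inequality, $K_{t+1}\le-E\log U$. Here $U$ is the density of $\nu_tM$ with respect to $\pi_tM$ at $x_{t+1}$, so $-E\log U=E\,\mathrm{KL}(\pi_tM\|\nu_tM)$. Any Markov kernel with Dobrushin coefficient $\delta$ satisfies

$$\mathrm{KL}(\pi M\|\nu M)\le\delta\,\mathrm{KL}(\pi\|\nu)$$

(Cohen et al. 1993; Del Moral, Ledoux, and Miclo 2003). Hence $K_{t+1}\le\delta K_t$.

*The case $L\ge1$.* Let $V=R_t/R_{t+1}$, so that $V\le A^2$. By (A.7) and Taylor's theorem,

$$K_t-K_{t+1}\ge E(V-1-\log V)\ge\frac{E(V-1)^2}{2A^4}\ge\frac{E(R_t-R_{t+1})^2}{2A^6}.$$

Summing over $L+1$ steps and using the Cauchy–Schwarz inequality gives

$$K_t-K_{t+L+1}\ge\frac{E(R_t-R_{t+L+1})^2}{2(L+1)A^6}.$$

The variable $R_{t+L+1}$ is a function of $x_{t+1:t+L+1}$ and $y_{1:t+L+1}$. Given these, the law of $z_t$ is proportional to $\pi_t(dz_t)p(x_{t+1}\mid x_t)$, and hence dominates $\epsilon^2\pi_t$. It follows that

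$$E(R_t-R_{t+L+1})^2\ge\epsilon^2E\{\mathrm{var}_{\pi_t}(r_t)\}.$$

Finally, since $r_t\ge1/A$,

$$\mathrm{KL}(\pi_t\|\nu_t)=\pi_t(r_t-1-\log r_t)\le\tfrac12A^2\,\mathrm{var}_{\pi_t}(r_t).\tag{A.8}$$

The last three displays give $K_t-K_{t+L+1}\ge\epsilon^2K_t/\{(L+1)A^8\}$, as required by (5). □

*Proof of Theorem 2.* Let $e_n=d(\hat\pi_n,\pi_n)^2+1/N$, which is a function of $y_{1:n}$. Condition (H3) and Lemma A.1, with the true filter as second argument, give

$$\|\hat\zeta_t\|_\omega^2\le Ce_{t-1},\qquad e_t\le Ce_{t-1},\tag{A.9}$$

for all data. Let $B$ be a multiple of $L+1$ larger than $L+1$. Constants that depend on $B$ are written $C_B$.

Fix $s$. For each $\omega$, construct the sequence of Lemma A.2 from $\nu_s=\hat\pi_s$, using the algorithm's own multipliers $\zeta_t=\hat\zeta_t$ for $s<t\le s'$. These inputs depend only on $\omega$ and $y_{1:s'}$.

*Step 1: The particles follow this sequence over a block.* For $s<t\le s'$, (H3) and parts (a) and (b) of Lemma A.1 give

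$$d(\hat\pi_t,\nu_t)\le C\{N^{-1/2}+d(\hat\pi_{t-1},\nu_{t-1})\}.$$

For $t>s'$, the density bound in Lemma A.2 implies $F_t\nu_{t-1}\ge A^{-2}\pi_t$. Part (c) then applies with $c'=c/A^2$, and the same inequality follows. Thus, for all data,

$$d(\hat\pi_{s+B},\nu_{s+B})^2\le C_B/N.\tag{A.10}$$

*Step 2: The entropy at time $s'$ is controlled by $e_s$.* By (A.6) with $j=s$,

$$|\tilde r_{s'}(x_{s+1:s'})-1|\le\epsilon^{-1}\big|(\hat\pi_s-\pi_s)\{p(x_{s+1}\mid\cdot)\}\big|+C\sum_{t=s+1}^{s'}|\hat\zeta_t|.$$

By (H1) and (A.9), the right side has second moment at most $Ce_s$ at each point. Since $\tilde r_{s'}$ is bounded below, $\mathrm{var}_{\pi_{s'}}(r_{s'})\le C\pi_{s'}\{(\tilde r_{s'}-1)^2\}$. So (A.8) yields

$$E_\omega\mathrm{KL}(\pi_{s'}\|\nu_{s'})\le Ce_s.\tag{A.11}$$

*Step 3: A block recursion.* Define $\Xi_s=4E_\omega\mathrm{KL}(\pi_{s+B}\|\nu_{s+B})/e_s$, which is a function of $y_{1:s+B}$. Pinsker's inequality and (A.10) give

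$$e_{s+B}\le\Xi_se_s+C_B/N.\tag{A.12}$$

Lemma A.2, applied for each $\omega$, and (A.11) show that under the model

$$E(\Xi_s\mid y_{1:s})\le C\rho^{B-L-1}$$

for every $y_{1:s}$. This $C$ does not depend on $B$. Since $\rho e^D<1$, we can fix $B$ with $C\rho^{B-L-1}e^{DB}\le1/2$.

*Step 4: Change of measure.* Iterate (A.12) backward from $n$, and use (A.9) on the initial incomplete block. This gives

$$e_n\le\frac{C_B}N\sum_{j=0}^{\lfloor n/B\rfloor}\Pi_j,\qquad \Pi_j=\prod_{i=1}^j\Xi_{n-iB}.$$

With $t=n-jB$, the definition of $\Lambda_n$ gives

$$\Lambda_n^{-1}\le e^{DjB}\,\frac{p(y_{t+1:n}\mid y_{1:t})}{p^\circ(y_{t+1:n}\mid y_{1:t})}.$$

Hence $E^\circ(\Pi_j/\Lambda_n\mid y_{1:t})\le e^{DjB}E(\Pi_j\mid y_{1:t})\le2^{-j}$. Summing over $j$ gives $E^\circ(e_n/\Lambda_n)\le2C_B/N$, which proves (6).

For the extension in Section 3.3, replacing $S$ by $S'$ changes $a_\zeta$ and $a_\zeta S$ by at most $Cb$, uniformly on $\mathcal Z$. Parts (b) and (c) of Lemma A.1 therefore hold with $d(\nu,\nu')+b$ in place of $d(\nu,\nu')$ when the first measure is calibrated with $S'$. The particle measure is always the first argument above, so the proof applies with $1/N$ replaced by $1/N+b^2$. □

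*Proof of Corollary 1.* In case (a), $\Lambda_n=1$.

For (b), extend the stationary data to negative times. Under (H1), two exact filters run on the same $k$ observations from different initial laws differ by at most $C(1-\epsilon^2)^k$ in total variation on the current state (Del Moral and Guionnet 2001). The predictive density obtained from a filter $\nu$ is $\nu(Q_k1)$ times a factor free of $\nu$, and $\epsilon\le Q_k1\le1/\epsilon$.

In each of the two models, the log predictive densities therefore converge geometrically as the starting time tends to $-\infty$. This gives a stationary ergodic sequence $\ell_k^*$ with $\sum_{k\ge1}|\ell_k-\ell_k^*|\le C$ and mean $D^\circ$.

Choose $D\in(D^\circ,\log(1/\rho))$. For every $n$, $\log\Lambda_n$ is stochastically dominated by

$$C+\sup_{j\ge0}\sum_{k=1-j}^0(\ell_k^*-D),$$

which is finite almost surely by the ergodic theorem. Tightness follows, because (6) gives

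$$P^\circ\{N(\hat\mu_n-\mu_n)^2>a^2\}\le P^\circ(\Lambda_n>a)+C/a.\qquad\square$$

### A.3 Sharpness of the Threshold

*Proof of Theorem 3.* Use the model of Section 4.2. We adapt the usual argument that linear instability implies nonlinear instability.

Let $\eta=\pi M$. Let $v_n$ be the vector of unweighted particle frequencies at time $n$ minus $\eta$, with $v_0=0$. Then

$$v_n=(\hat\pi_{n-1}-\pi)M+\xi_n=Hv_{n-1}+R(v_{n-1})+\xi_n.\tag{A.13}$$

Here $H$ is the derivative at $\eta$, on zero-sum vectors, of the map that weights, calibrates and propagates. That map is smooth near $\eta$ and bounded everywhere, so $|R(v)|\le C|v|^2$. The multinomial errors $\xi_n$ are martingale differences with $E|\xi_n|^4\le C/N^2$. The matrix $N\mathrm{cov}(\xi_1)$ does not depend on $N$ and is positive definite on zero-sum vectors.

Weighting by the likelihood is a diffeomorphism of the simplex, so $H$ is similar to the derivative studied in Section 4.2. Its spectral radius $\theta$ therefore exceeds one. By the Jordan form, $\|H^n\|$ lies between two positive multiples of $\alpha_n=(n+1)^p\theta^n$, for some integer $p\ge0$. Put $\beta_n=\alpha_n/\sqrt N$, and note that $\alpha_j\le\theta^{j-n}\alpha_n$ for $j\le n$.

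The linear part $\bar v_n=\sum_{j=1}^nH^{n-j}\xi_j$ satisfies

$$E|\bar v_n|^2\ge E|H^{n-1}\xi_1|^2\ge\beta_n^2/C,\qquad E|\bar v_n|^4\le C\beta_n^4,$$

by orthogonality and Minkowski's inequality, respectively. The Paley–Zygmund inequality gives $c_1,c_2>0$ such that

$$P(|\bar v_n|\ge2c_1\beta_n)\ge2c_2\qquad\text{for all }n\ge1\text{ and all }N.\tag{A.14}$$

Next, $|\bar v_n|\le C\alpha_n\sum_{j\ge1}\theta^{-j}|\xi_j|$, and the sum has mean $O(N^{-1/2})$. By Markov's inequality there is $C_1$ such that the event

$$\Omega=\{|\bar v_n|\le C_1\beta_n\text{ for all }n\}$$

has probability at least $1-c_2$.

If $|v_j|\le2C_1\beta_j$ for all $j<n$, then (A.13) gives

$$|v_n-\bar v_n|\le C\sum_{j<n}\alpha_{n-1-j}\,\theta^{2(j-n)}\beta_n^2\le C_2\beta_n^2,\tag{A.15}$$

because $\sum_i\alpha_i\theta^{-2i}<\infty$. By induction, (A.15) holds on $\Omega$ as long as $C_2\beta_n\le C_1$.

For large $N$, let $n$ be the last index with $C_2\beta_n\le\min(C_1,c_1)$. Then $n=O(\log N)$. Since $\beta_{n+1}\le2^p\theta\beta_n$, the value $\beta_n$ is bounded away from zero. By (A.14) and (A.15),

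$$P(|v_n|\ge c_1\beta_n)\ge c_2.$$

Finally, $E|\xi_n|\to0$, so the first equality in (A.13) shows that $E|\hat\pi_{n-1}-\pi|$ is bounded away from zero. As $\pi_{n-1}=\pi$, the theorem follows. □

## REFERENCES

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017), "Importance Sampling: Intrinsic Dimension and Computational Cost," *Statistical Science*, 32, 405–431.

Assaraf, R., and Caffarel, M. (1999), "Zero-Variance Principle for Monte Carlo Algorithms," *Physical Review Letters*, 83, 4682–4685.

Boyen, X., and Koller, D. (1998), "Tractable Inference for Complex Stochastic Processes," in *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, pp. 33–42.

Chen, J., and Sitter, R. R. (1999), "A Pseudo Empirical Likelihood Approach to the Effective Use of Auxiliary Information in Complex Surveys," *Statistica Sinica*, 9, 385–406.

Cohen, J. E., Iwasa, Y., Rautu, G., Ruskai, M. B., Seneta, E., and Zbaganu, G. (1993), "Relative Entropy Under Mappings by Stochastic Matrices," *Linear Algebra and Its Applications*, 179, 211–235.

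Del Moral, P. (2004), *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems With Applications*, New York: Springer.

Del Moral, P., and Gerber, M. (2026), "A Perturbation Theory for Feynman–Kac Models and Their Particle Interpretations," arXiv:2610.21587.

Del Moral, P., and Guionnet, A. (2001), "On the Stability of Interacting Processes With Applications to Filtering and Genetic Algorithms," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37, 155–194.

Del Moral, P., Ledoux, M., and Miclo, L. (2003), "On Contraction Properties of Markov Kernels," *Probability Theory and Related Fields*, 126, 395–420.

Deville, J.-C., and Särndal, C.-E. (1992), "Calibration Estimators in Survey Sampling," *Journal of the American Statistical Association*, 87, 376–382.

Douc, R., Moulines, E., and Olsson, J. (2014), "Long-Term Stability of Sequential Monte Carlo Methods Under Verifiable Conditions," *The Annals of Applied Probability*, 24, 1767–1802.

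Gordon, N., Salmond, D., and Smith, A. (1993), "Novel Approach to Nonlinear/Non-Gaussian Bayesian State Estimation," *IEE Proceedings F*, 140, 107–113.

Li, W., Chen, R., and Tan, Z. (2016), "Efficient Sequential Monte Carlo With Multiple Proposals and Control Variates," *Journal of the American Statistical Association*, 111, 298–313.

Owen, A., and Zhou, Y. (2000), "Safe and Effective Importance Sampling," *Journal of the American Statistical Association*, 95, 135–143.

Singh, S., Vo, B., Doucet, A., and Evans, R. (2004), "Variance Reduction for Monte Carlo Implementation of Adaptive Sensor Management," in *Proceedings of the International Conference on Information Fusion*, pp. 901–908.

South, L. F., Oates, C. J., Mira, A., and Drovandi, C. (2023), "Regularized Zero-Variance Control Variates," *Bayesian Analysis*, 18, 865–888.

Tan, Z. (2004), "On a Likelihood Approach for Monte Carlo Integration," *Journal of the American Statistical Association*, 99, 1027–1036.

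van Handel, R. (2009), "Uniform Time Average Consistency of Monte Carlo Particle Filters," *Stochastic Processes and Their Applications*, 119, 3835–3861.

Whiteley, N. (2013), "Stability Properties of Some Particle Filters," *The Annals of Applied Probability*, 23, 2500–2537.
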